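# Nearest Neighbor Distances for Unbounded Support: A Necessary and Sufficient Covering Condition for Powers below the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The risk of the nearest neighbor rule depends on the distance $d_m$ from a new observation to the closest of $m$ earlier ones. Kulkarni and Posner [10] bounded its mean by covering numbers when the support is totally bounded. The thesis [19] leaves open how to use covering numbers for unbounded support. In $\mathbb R^d$, Penrose and Yukich [11] proved a law of large numbers for the $\alpha$-th powers of nearest neighbor distances, $0<\alpha<d$, under a moment assumption. They asked for necessary and sufficient conditions at the critical order $q=\alpha d/(d-\alpha)$.

We answer both questions for independent, identically distributed observations, using covering numbers of the measure instead of its support. In any separable metric space these numbers decide whether $Ed_m^\alpha$ has order $m^{-\gamma}$, for each $0<\gamma<1$. For any distribution on $\mathbb R^d$ and $0<\alpha<d$, one explicit covering condition is necessary and sufficient for the weak law with its classical finite limit. The strong law holds exactly when the moment of order $q$ is finite as well. For $d\ge2$ the same conditions are necessary and sufficient for Steele's theorem on minimal spanning trees and, with $\alpha=1$, for the Beardwood–Halton–Hammersley theorem on shortest tours.

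## 1 Introduction and Model

Let $X,X_1,X_2,\dots$ be independent with distribution $\mu$ on a separable metric space $(\chi,\rho)$. The nearest neighbor rule predicts the label of $X$ by that of the closest point $X'$ among $X_1,\dots,X_m$, with ties broken by index. Put $d_m=\rho(X,X')$.

In $\mathbb R^d$ the asymptotic behavior of $d_m$ given $X=x$ is elementary. The difficulty is to integrate over $x$, since remote regions of small mass can contribute as much as the bulk. We determine exactly when this integration gives the right answer.

### 1.1 Nearest Neighbor Sums, Trees and Tours

Let $\chi=\mathbb R^d$ with the Euclidean norm, and let $v_d$ be the volume of the unit ball. Let $f$ be the density of the absolutely continuous part of $\mu$. A singular part, including atoms, is allowed. For $0<\alpha<d$ put
$$p=1-\frac\alpha d,\qquad q=\frac\alpha p,\qquad I=\int f^p\,dx .$$

#### 1.1.1 Definition

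$F_n$ denotes any one of the following functions of $X_1,\dots,X_n$.

- The *nearest neighbor sum* $S_n=\sum_{i\le n}D_{i,n}^\alpha$. Here $D_{i,n}$ is the distance from $X_i$ to its $k$-th nearest neighbor among the other points, and $k$ is fixed.
- For $d\ge2$, the minimum of $\sum_e|e|^\alpha$ over all *spanning trees*.
- For $d\ge2$ and $\alpha=1$, the length of the shortest closed *tour*.

The law to be studied is
$$n^{-p}F_n\longrightarrow bI. \tag{1.1.1}$$
For $S_n$ the constant is $b=v_d^{-\alpha/d}\,\Gamma(k+\alpha/d)/\Gamma(k)$. When $k=1$, convergence of the means in (1.1.1) says that $m^{\alpha/d}Ed_m^\alpha\to bI$.

### 1.2 Literature Review

Cover and Hart [6] and Cover [5] found the limiting risk of nearest neighbor classification and estimation. Kulkarni and Posner [10] obtained rates from covering numbers of the support. The thesis [19] observes that pointwise risk expansions need not be integrable when the support is unbounded. Its Section 5.6 raises the question of covering numbers in that case, and bounds $Ed_m$ directly for the normal and exponential distributions.

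For tours and trees we use the following theorem of Beardwood, Halton and Hammersley [2] and Steele [14]; see also [18]. *If $\mu$ has compact support, then (1.1.1) holds almost surely, with a constant $b\in(0,\infty)$ depending only on the functional, $d$ and $\alpha$.* Rhee [12] extended the result for tours to unbounded support under the series condition (5.1.1) below, and gave counterexamples without it. Other functionals are treated under that condition in [18].

Moments of nearest neighbor distances for bounded support were studied by Evans, Jones and Schmidt [9]. For densities with unbounded support, Penrose and Yukich [11] proved (1.1.1) for $S_n$ in $L^1$ when some moment of order above $q$ is finite. For $L^2$ they assumed $\alpha<d/2$ and a moment of order above $2\alpha d/(d-2\alpha)$. Under a regularity assumption they showed that the exponent $q$ cannot be lowered, and they left the critical case open. Rates for nearest neighbor matching on unbounded supports appear in [16].

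Covering numbers that disregard a set of small measure go back to Dudley [8]. He, and later Weed and Bach [17], used them to bound the convergence rate of the empirical measure from above and below, with exponents that can differ. Boedihardjo [3] characterized the mean 1-Wasserstein distance up to logarithmic factors.

### 1.3 Results of the Work

Let $\mathcal D$ be the family of half-open dyadic cubes, of all sizes, whose closure does not contain the origin. Write $\ell(Q)$ for the side of $Q$, and $\mu_R$ for the restriction of $\mu$ to $\{|x|>R\}$. Our condition is
$$\lim_{R\to\infty}\ \sup_{u>0}\ u^{p}\sum_{Q\in\mathcal D:\ \mu_R(Q)>u}\ell(Q)^\alpha=0. \tag{C}$$
The main result is Theorem 4.3.1. For every $\mu$ and each $F_n$ of Definition 1.1.1, the law (1.1.1) holds with a finite limit

- in probability, in $L^1$, or for the means, if and only if (C) holds;
- almost surely, if and only if (C) holds and $E|X|^q<\infty$;
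- in $L^r$, $1<r<\infty$, if and only if (C) holds and $E|X|^{\alpha r}<\infty$.

Thus, for $d\ge2$, the single sequence $Ed_m$ and the integral $I$ decide whether the shortest tour obeys its weak law.

Chapter 2 gives two-sided bounds for $Ed_m^\alpha$ in any separable metric space. It also shows that the mean transport cost of the empirical measure has order $m^{-\gamma}$, $0<\gamma<1/2$, exactly when $Ed_m^\alpha$ does. Chapter 3 relates (C) to covering numbers, and Chapter 4 proves the main result. Chapter 5 evaluates (C) for special distributions and applies it to the risk of nearest neighbor estimation.

Chapters 3–5 do not cover $\alpha\ge d$, and so exclude the first moment on the line. For the classification risk we prove only an upper bound.

### 1.4 Covering Numbers of a Measure

Fix $o\in\chi$ and $\alpha>0$. Covering balls are open, and $d(\varepsilon^\alpha)$ means $\alpha\varepsilon^{\alpha-1}d\varepsilon$. The letter $c$ denotes positive constants depending only on $\alpha$, $d$, $k$ and, where it occurs, the exponent $r$.

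#### 1.4.1 Definition

For a finite Borel measure $\nu$ let
$$N(\varepsilon,\nu)=\inf_{C}\Big(|C|+\nu\{x:\rho(x,C\cup\{o\})\ge\varepsilon\}\Big),\qquad J(\nu)=\int_0^\infty N(\varepsilon,\nu)\,d(\varepsilon^\alpha),$$
where $C$ runs over the finite subsets of $\chi$. The ball about $o$ is free, each further ball costs one, and uncovered mass costs its amount. Put $J_t=J(t\mu)$ and $\nu_n=\sum_{i\le n}\delta_{X_i}$.

#### 1.4.2 Lemma

(a) $N(\varepsilon,\nu)$ is nonincreasing in $\varepsilon$. It is nondecreasing and countably subadditive in $\nu$.

(b) With $w=\nu\{\rho(x,o)\ge\varepsilon\}$ we have $\min(1,w)\le N(\varepsilon,\nu)\le w$. Hence $J(\nu)\le\int\rho(x,o)^\alpha d\nu$, with equality if $\nu(\chi)\le1$.

(c) $N(\varepsilon,\nu_n)$ is the least number of $\varepsilon$-balls which, together with the ball about $o$, cover the sample. For Borel sets $A$,
$$EN(\varepsilon,\nu_n|_A)\le N(\varepsilon,n\mu|_A).$$

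**Proof:**
For (b), compare $C=\emptyset$ with $C\ne\emptyset$. In (a), monotonicity is clear, and finite subadditivity follows by uniting center sets. The remainder of a countable sum costs at most its mass, which tends to zero.

In (c), an uncovered sample point can be made a center at no extra cost. The covering number is upper semicontinuous in the sample, hence measurable. The inequality follows by fixing $C$, taking expectations, and then taking the infimum. ∎

## 2 The Case of a Separable Metric Space

In this chapter $\alpha>0$ is arbitrary. We assume $J_1=E\rho(X,o)^\alpha<\infty$, since otherwise $J_m$ and $Ed_m^\alpha$ are infinite for all $m$.

### 2.1 Upper and Lower Bounds for $Ed_m^\alpha$

#### 2.1.1 Lemma

For $m\ge1$, $t>0$ and $0<\theta<1$,
$$mP(d_m\ge\varepsilon)\le N(\varepsilon/2,(m+1)\mu), \tag{2.1.1}$$
$$N(\varepsilon,t\mu)\le N(\theta\varepsilon,m\mu)+tP\big(d_m\ge(1-\theta)\varepsilon\big). \tag{2.1.2}$$

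**Proof:**
The first part uses the packing argument of [10]. Consider $X_1$ and those $X_{j+1}$, $1\le j\le m$, whose distance from all their predecessors is at least $\varepsilon$. A ball of radius $\varepsilon/2$ contains at most one of these points. So the number of such $j$ is at most $N(\varepsilon/2,\nu_{m+1})$. Its mean is $\sum_{j\le m}P(d_j\ge\varepsilon)\ge mP(d_m\ge\varepsilon)$.

For the second part, take a minimal cover of $X_1,\dots,X_m$ at radius $\theta\varepsilon$ and enlarge the radii to $\varepsilon$. A point that remains uncovered has distance at least $(1-\theta)\varepsilon$ from the sample. Hence
$$N(\varepsilon,t\mu)\le N(\theta\varepsilon,\nu_m)+t\mu\{x:\min_{i\le m}\rho(x,X_i)\ge(1-\theta)\varepsilon\}.$$
Take expectations, and use Lemma 1.4.2(c) in both parts. ∎

#### 2.1.2 Theorem

For all $m\ge1$,
$$\sup_{t\ge m}\frac1t\Big(J_t^{\frac1{1+\alpha}}-J_m^{\frac1{1+\alpha}}\Big)^{1+\alpha}\ \le\ Ed_m^\alpha\ \le\ \frac{2^\alpha J_{m+1}}m . \tag{2.1.3}$$
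For $0<\gamma<1$ we have $Ed_m^\alpha=O(m^{-\gamma})$ if and only if $J_m=O(m^{1-\gamma})$. Likewise $Ed_m^\alpha\asymp m^{-\gamma}$ if and only if $J_m\asymp m^{1-\gamma}$.

**Proof:**
Integrating (2.1.1) gives the upper bound. Integrating (2.1.2) gives
$$J_t\le\theta^{-\alpha}J_m+(1-\theta)^{-\alpha}tEd_m^\alpha .$$
Put $a=1/(1+\alpha)$. Minimizing over $\theta$ yields $J_t^a\le J_m^a+(tEd_m^\alpha)^a$, which is the lower bound.

If $Ed_m^\alpha=O(m^{-\gamma})$, apply the last inequality with $m=2^g$, $t=2^{g+1}$ and sum a geometric series. This gives $J_m=O(m^{1-\gamma})$.

If $J_m\asymp m^{1-\gamma}$, choose $L$ with $J_{Lm}\ge2^{1+\alpha}J_m$ for large $m$. Then $t=Lm$ gives $Ed_m^\alpha\ge J_m/(Lm)$. The remaining implications follow from the upper bound. ∎

#### 2.1.3 Corollary

Suppose that the posterior probability $\pi$ of a two-class problem satisfies $|\pi(x)-\pi(y)|\le K\rho(x,y)^\alpha$. Then the nearest neighbor risk $\mathcal R_m$ and $\mathcal R_\infty=2E[\pi(X)(1-\pi(X))]$ satisfy
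$$|\mathcal R_m-\mathcal R_\infty|\le 2^\alpha KJ_{m+1}/m .$$

**Proof:**
The difference equals $E[(\pi(X')-\pi(X))(1-2\pi(X))]$. Apply (2.1.3). ∎

### 2.2 The Empirical Measure

Let $\hat\mu_m=\nu_m/m$. Let $T_m$ be the infimum of $\int\rho(x,y)^\alpha$ over all couplings of $\mu$ and $\hat\mu_m$. We use the familiar coupling along nested partitions; compare [7], [8], [17].

#### 2.2.1 Theorem

For all $m\ge1$,
$$Ed_m^\alpha\le ET_m\le \frac c{\sqrt m}\sum_{g\ge0:\ 2^g\le m}2^{-g/2}J_{2^g}. \tag{2.2.1}$$
For $0<\gamma<1/2$ we have $ET_m=O(m^{-\gamma})$ if and only if $Ed_m^\alpha=O(m^{-\gamma})$. The same holds with $\asymp$ in place of $O$.

**Proof:**
Every $x$ must be moved to a sample point, which gives the lower bound.

Let $2^G\le m<2^{G+1}$ and $N_{l,g}=N(4^l,2^g\mu)$. For $l\in\mathbb Z$ and $0\le g\le G$ choose centers $C_{l,g}$, with uncovered set $U_{l,g}$ at radius $4^l$, such that
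$$|C_{l,g}|+2^g\mu(U_{l,g})\le2N_{l,g},\qquad C_{l,0}=\emptyset .$$
Fix $l_0$ and a countable Borel partition $\mathcal P_{l_0-1}$ with diameters at most $4^{l_0}$. To obtain $\mathcal P_l$ from $\mathcal P_{l-1}$, list the balls of radius $4^l$ centered at $o,C_{l,1},\dots,C_{l,G}$, in this order. Merge cells for which the first ball they meet is the same. Keep unchanged the cells that meet no ball. By induction, the diameters in $\mathcal P_l$ are at most $4^{l+1}$.

Put $\Delta_l=\sum_{Q\in\mathcal P_l}|\hat\mu_m(Q)-\mu(Q)|$. The cells belonging to $C_{l,g}$ lie in $U_{l,g-1}$. By Cauchy–Schwarz their contribution to $E\Delta_l$ is at most
$$\big(|C_{l,g}|\,\mu(U_{l,g-1})/m\big)^{1/2}\le\sqrt8\,N_{l,g}(2^gm)^{-1/2}.$$
The unchanged cells contribute at most $2\mu(U_{l,G})\le4\cdot2^{-G}N_{l,G}$. The cell of $o$ contributes no more than all the others together, because the total masses agree. Hence
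$$E\Delta_l\le c\sum_{g\le G}N_{l,g}(2^gm)^{-1/2}.$$

Couple as much mass as possible within the cells of $\mathcal P_{l_0}$, then as much of the rest as possible within those of $\mathcal P_{l_0+1}$, and so on. After step $l$ the uncoupled mass is $\Delta_l/2$, which tends to zero. Therefore
$$T_m\le4^{(l_0+1)\alpha}+\sum_{l\ge l_0}4^{(l+2)\alpha}\Delta_l .$$
Since $\sum_l4^{l\alpha}N_{l,g}\le cJ_{2^g}$, taking expectations and letting $l_0\to-\infty$ proves (2.2.1).

Theorem 2.1.2 now gives all the assertions except that $ET_m\asymp m^{-\gamma}$ forces a lower bound on $Ed_m^\alpha$. In that case $J_m=O(m^{1-\gamma})$. The terms of (2.2.1) with $2^g\le m/L$ then contribute $O(L^{\gamma-1/2}m^{-\gamma})$, and the others at most $cL^{1/2}J_m/m$. Taking $L$ large shows $J_m\asymp m^{1-\gamma}$, and Theorem 2.1.2 applies. ∎

## 3 The Covering Condition in $\mathbb R^d$

From now on $\chi=\mathbb R^d$, $o=0$ and $0<\alpha<d$. In this chapter we express (C) through the quantity
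$$[\nu]=\sup_{t>0}t^{-p}J(t\nu),$$
which is countably subadditive in $\nu$. We then use it to control the sample points outside a large ball.

### 3.1 The Case of Bounded Support

#### 3.1.1 Lemma

If $\nu$ has mass $w$ and is carried by $\{|x|\le R\}$, then for $a>0$
$$\int_a^\infty N(\varepsilon,\nu)\,d(\varepsilon^\alpha)\le cR^da^{\alpha-d},\qquad J(\nu)\le cR^\alpha w^p .$$

**Proof:**
We have $N(\varepsilon,\nu)=0$ for $\varepsilon>R$, and $N(\varepsilon,\nu)\le(3R/\varepsilon)^d$ otherwise. This gives the first bound. For the second, use $N\le w$ below $a=Rw^{-1/d}$. ∎

### 3.2 The Case of Unbounded Support

#### 3.2.1 Lemma

Condition (C) holds if and only if $[\mu_R]\to0$ as $R\to\infty$. It implies
$$t^qP(|X|>t)\to0\qquad(t\to\infty). \tag{3.2.1}$$

**Proof:**
Let $\psi_l$ be the sum of $\min(1,\nu(Q))$ over the cubes $Q\in\mathcal D$ of side $2^l$. Placing a center in each such cube with $\nu(Q)\ge1$ gives $N(2\sqrt d\,2^l,\nu)\le\psi_l$. A ball of radius $2^l$ meets at most $3^d$ of these cubes, and the ball about $0$ meets none. So $\psi_l\le3^dN(2^l,\nu)$.

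Put $M(u)=\sum_{Q\in\mathcal D:\,\nu(Q)>u}\ell(Q)^\alpha$. Applying the two bounds to $t\nu$ and summing over $l$, we obtain
$$J(t\nu)\asymp\sum_{Q\in\mathcal D}\ell(Q)^\alpha\min(1,t\nu(Q))=t\int_0^{1/t}M(u)\,du,$$
with constants depending only on $d$ and $\alpha$. The right side lies between $M(1/t)$ and $t^p(1-p)^{-1}\sup_uu^pM(u)$. Hence $[\nu]\asymp\sup_uu^pM(u)$, which proves the equivalence.

If $P(|X|>R)>0$, Lemma 1.4.2(b) with $t=1/P(|X|>R)$ gives $[\mu_R]\ge R^\alpha P(|X|>R)^p$. This proves (3.2.1). ∎

#### 3.2.2 Lemma

If the variables $m^{\alpha/d}d_m^\alpha$ are uniformly integrable, then (C) holds.

**Proof:**
The hypothesis gives $E|X|^\alpha<\infty$, and Theorem 2.1.2 gives $J_m=O(m^p)$. Put
$$A_m(s)=m^{-p}\int_{sm^{-1/d}}^\infty N(\varepsilon,m\mu)\,d(\varepsilon^\alpha),\qquad \Lambda=\lim_{s\to\infty}\limsup_{m\to\infty}A_m(s).$$
Then $\Lambda<\infty$. Integrate (2.1.2), with $t=n$ and $m=\lfloor n/2\rfloor$, over $\varepsilon>sn^{-1/d}$:
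$$A_n(s)\le\theta^{-\alpha}\Big(\frac mn\Big)^pA_m(\theta s/3)+\frac{n^{\alpha/d}}{(1-\theta)^{\alpha}}E\big[d_m^\alpha;\ d_m\ge(1-\theta)sn^{-1/d}\big].$$
Let $n\to\infty$ and then $s\to\infty$. Uniform integrability removes the last term, so $\Lambda\le\theta^{-\alpha}2^{-p}\Lambda$. Taking $\theta$ close to $1$ gives $\Lambda=0$.

Given $\eta>0$, choose $s$ and $m_0$ with $A_m(s)\le\eta$ for $m\ge m_0$. For $t\ge m_0$ put $m=\lceil t\rceil$. Splitting the integral at $sm^{-1/d}$ gives
$$J(t\mu_R)\le J(m\mu_R)\le(2t)^p\big(\eta+s^\alpha P(|X|>R)\big).$$
For $t<m_0$, Lemma 1.4.2(b) gives $t^{-p}J(t\mu_R)\le m_0^{1-p}\int|x|^\alpha d\mu_R$. Thus $\limsup_{R\to\infty}[\mu_R]\le2\eta$. ∎

### 3.3 The Sample outside a Large Ball

Put $H_n(R)=J(\nu_n|_{\{|x|>R\}})$, which is nondecreasing in $n$. We use Rosenthal's inequalities [13] for independent variables $\xi_i$:
$$E\Big|\sum\xi_i\Big|^r\le c\sum E|\xi_i|^r+c\Big(\sum E\xi_i^2\Big)^{r/2}\quad(E\xi_i=0,\ r\ge2),$$
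$$E\Big(\sum\xi_i\Big)^r\le c\sum E\xi_i^r+c\Big(\sum E\xi_i\Big)^r\quad(\xi_i\ge0,\ r\ge1).$$

#### 3.3.1 Lemma

Assume (C), and let $R$ be so large that $[\mu_R]<\infty$.

(a) $n^{-p}EH_n(R)\le[\mu_R]$.

(b) If $E|X|^q<\infty$, then $\limsup n^{-p}H_n(R)\le c[\mu_R]$ almost surely.

(c) If $r>1$ and $E|X|^{\alpha r}<\infty$, then $\limsup n^{-p}\|H_n(R)\|_r\le c[\mu_R]$.

**Proof:**
Part (a) follows from Lemma 1.4.2(c).

For the other parts we dominate $H_n(R)$ by a sum of independent variables. Fix $n$. For $l\in\mathbb Z$ choose centers $C_l$, with uncovered set $U_l$ at radius $2^l$, such that $|C_l|+n\mu_R(U_l)\le2N(2^l,n\mu_R)$. Define
$$g_n(x)=1_{\{|x|>R\}}\sum_l2^{l\alpha}1_{U_l}(x).$$
Points of $U_l$ have norm at least $2^l$, so $g_n(x)\le c|x|^\alpha$. Also
$$\sum_l2^{l\alpha}|C_l|+nEg_n(X)\le cJ(n\mu_R)\le c[\mu_R]n^p. \tag{3.3.1}$$
Using the same centers for the sample gives
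$$H_n(R)\le c[\mu_R]n^p+c\sum_{i\le n}g_n(X_i). \tag{3.3.2}$$

(b) For $n=2^j$ put $Y_i=n^{-p}g_n(X_i)1_{\{|X_i|^q\le n\}}$, $i\le n$. Then $0\le Y_i\le c$ and $nEY_1\le c[\mu_R]$. Since $\sum_j2^jP(|X|^q>2^j)<\infty$, almost surely all the indicators equal one for large $j$.

Fix $r>\max(2,1/p)$ and put $u_j=nEY_1^r$. As $pq=\alpha$,
$$\sum_ju_j\le cE\Big[|X|^{\alpha r}\sum_{j:\,2^j\ge|X|^q}2^{j(1-pr)}\Big]\le cE|X|^q<\infty .$$
Hölder's inequality gives $(nEY_1^2)^{r-1}\le(nEY_1)^{r-2}u_j$. Rosenthal's inequality with exponent $2(r-1)\ge r$ therefore yields
$$E\Big|\sum_{i\le n}(Y_i-EY_i)\Big|^{2(r-1)}=O(u_j).$$
So the centered sums tend to zero almost surely. By (3.3.2) the assertion holds along $n=2^j$, and monotonicity extends it to all $n$.

(c) By (3.3.1), (3.3.2) and Rosenthal's second inequality, it suffices to show $nEg_n(X)^r=o(n^{pr})$. For $\delta>0$,
$$nEg_n(X)^r\le c\,\delta^{r-1}[\mu_R]n^{pr}+cnE\big[|X|^{\alpha r};\ c|X|^\alpha>\delta n^p\big].$$
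If $pr\ge1$, the last term is $o(n^{pr})$ by dominated convergence. If $pr<1$, the same is true because (3.2.1) gives $E[|X|^{\alpha r};|X|>t]=o(t^{\alpha r-q})$. Let $\delta\to0$. ∎

## 4 The Limit Laws

In this chapter we first separate the local part of $F_n$ from the part due to long distances. We then show that if the latter is small in probability, (C) must hold.

### 4.1 Separating the Long Distances

For $s>0$ put
$$V_{n,k}(s)=n^{-p}\sum_{i\le n}\big(D_{i,n}^\alpha-s^\alpha n^{-\alpha/d}\big)_+ ,\qquad V_n(s)=V_{n,1}(s)\le V_{n,k}(s).$$
Let $O_n(R)$ be the sum of the $\alpha$-th powers of the first nearest neighbor distances of those $X_i$, $i\le n$, with $|X_i|>R$.

We recall Stone's cone argument [15]. Cover the unit sphere by $\kappa=5^d$ sets of diameter at most one, and form the corresponding cones with vertex $z$. If $x,y$ lie in one cone and $|x-z|\le|y-z|$, then $|x-y|\le|y-z|$. Hence adding $z$ to a configuration can lower the $k$-th nearest neighbor distance only for the $k$ points closest to $z$ in each cone. This affects at most $k\kappa$ points.

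#### 4.1.1 Lemma

Let $\mu$ be arbitrary, and let $b$ be the constant for $S_n$.

(a) $n^{\alpha/d}D_{1,n}^\alpha$ converges in law to a variable $W$ with $EW=bI$.

(b) $n^{-p}S_n-V_{n,k}(s)$ lies in $[0,s^\alpha]$ and tends almost surely to $E\min(W,s^\alpha)$.

(c) For $n>k$, $\ V_{n,k}(s)\le cn^{-p}H_n(R)+cR^ds^{\alpha-d}$.

(d) If at least two sample points lie in $\{|x|\le R\}$, then $V_n(s)\le n^{-p}O_n(R)+cR^ds^{\alpha-d}$.

**Proof:**
(a) The limit $\bar f(x)=\lim_{\varepsilon\to0}\mu(B(x,\varepsilon))/(v_d\varepsilon^d)$ equals $f(x)>0$ almost everywhere for the absolutely continuous part of $\mu$. It equals $\infty$ almost everywhere for the singular part. The Poisson limit of the binomial distribution gives $W=(\Gamma_k/(v_d\bar f(X)))^{\alpha/d}$, where $\Gamma_k$ is an independent gamma variable with shape $k$. Its mean is $bI$.

(b) The difference equals $n^{-1}\sum_i\min(n^{1/d}D_{i,n},s)^\alpha$, whose mean converges by (a). Moving one sample point changes it by at most $(2k\kappa+1)s^\alpha/n$. By the bounded differences inequality [4], a deviation $\eta$ from the mean has probability at most $2\exp(-cn\eta^2/s^{2\alpha})$. Apply Borel–Cantelli.

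(c) A ball of radius $\varepsilon/2$ containing a point with $D_{i,n}\ge\varepsilon$ contains at most $k$ sample points. If $N(\varepsilon/2,\nu_n)=0$, there is no such point. Hence
$$\#\{i:D_{i,n}\ge\varepsilon\}\le2kN(\varepsilon/2,\nu_n).$$
Integrate over $\varepsilon>sn^{-1/d}$, split $\nu_n$ at radius $R$, and use Lemma 3.1.1.

(d) Apply the same count, with $k=1$, to the points in $\{|x|\le R\}$ alone. Deleting the other points only increases their distances. ∎

Now let $F_n$ be the tree or tour functional. Let $F_n(R)$ be its value on the sample points in $\{|x|\le R\}$, and put $I_R=\int_{|x|\le R}f^p\,dx$. The theorem quoted in Section 1.2, applied to the conditional distribution on this ball, gives
$$n^{-p}F_n(R)\to bI_R\quad\text{almost surely}. \tag{4.1.1}$$

#### 4.1.2 Lemma

For trees and tours, $F_n(R)\le cR^\alpha n^p$ and
$$F_n\le F_n(R)+cH_n(R). \tag{4.1.2}$$
For every $\delta>0$,
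$$\tfrac12O_n(R)\le F_n-F_n(R)+cR^\alpha\big(\nu_n\{R-\delta<|x|\le R\}+\delta^{-\alpha}F_n\big)^p. \tag{4.1.3}$$

**Proof:**
Take a finite configuration with counting measure $\nu$, and join points at distance less than $\varepsilon$. This graph has at most $N(\varepsilon/2,\nu)+1$ components. By Kruskal's algorithm, a minimal spanning tree then has at most $N(\varepsilon/2,\nu)$ edges of length at least $\varepsilon$. So its weight is at most $2^\alpha J(\nu)$. For $\alpha=1$, a shortest tour is at most twice as long. Lemma 3.1.1 gives the first assertion.

For (4.1.2), join optimal graphs on the inner and the outer points by one edge. For tours, double this edge and take shortcuts. If $x$ is its outer endpoint, its length is at most $2|x|$, and $|x|^\alpha=J(\delta_x)\le H_n(R)$.

For (4.1.3) we use a patching argument of the kind found in [18]. We may assume that there are both inner and outer points. In an optimal graph on the whole sample, call an edge outer if it has an outer endpoint. Let $F^{\rm out}$ be the total weight of these edges. Each outer point has an incident edge at least as long as its nearest neighbor distance, so $O_n(R)\le2F^{\rm out}$.

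Let $A$ be the set of inner points incident to an outer edge. Each of them either lies in the shell $\{R-\delta<|x|\le R\}$ or has an outer edge longer than $\delta$. Hence $|A|$ is at most the bracket in (4.1.3).

Delete the outer points and edges. Every remaining component meets $A$, so adding a minimal tree on $A$ connects the inner points. For tours, all vertices of odd degree now lie in $A$. Doubling suitable edges of the added tree makes all degrees even, and an Euler circuit with shortcuts gives a tour. In both cases
$$F_n(R)\le F_n-F^{\rm out}+cR^\alpha|A|^p,$$
which proves (4.1.3). ∎

### 4.2 Necessity of the Conditions

In this section $k=1$.

#### 4.2.1 Lemma

Suppose that
$$\lim_{s\to\infty}\limsup_{n\to\infty}P(V_n(s)>\eta)=0\quad\text{for every }\eta>0. \tag{4.2.1}$$
Then (C) holds.

**Proof:**
Put $W_n=n^{\alpha/d}D_{1,n}^\alpha$. Since $D_{1,n}$ has the law of $d_{n-1}$, by Lemma 3.2.2 it suffices to show that the $W_n$ are uniformly integrable.

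(i) *A truncated sum is bounded in $L^2$.* Put
$$\varphi_n(x)=\min(x^\alpha n^{-p},1),\qquad Z_n=\sum_{i\le n}\varphi_n(D_{i,n}),\qquad z_n=EZ_n .$$
Let $Z_n^{(l)}$ be the same sum, with the same $\varphi_n$, for the sample without $X_l$. The Efron–Stein inequality [4] gives $\operatorname{Var}Z_n\le\sum_lE(Z_n-Z_n^{(l)})^2$.

Deleting $X_l$ removes its own term and changes the terms of those points whose unique nearest neighbor is $X_l$. There are at most $\kappa$ such points, and each point occurs in this way for at most one $l$. Let $D'$ be the second nearest neighbor distance of $X_1$. Since $\varphi_n^2\le\varphi_n$,
$$\operatorname{Var}Z_n\le2(\kappa+1)\,nE\varphi_n(D').$$
Put $m=\lceil n/2\rceil$. Then $D'$ is at most the larger of the distances from $X_1$ to two disjoint groups of $m-1$ other points. As $\varphi_n\le\varphi_m$ and $n\le 2m$,
$$\operatorname{Var}Z_n\le8(\kappa+1)z_m .$$
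We have $Z_n\le s^\alpha+V_n(s)$. By (4.2.1) there is therefore $K$ with $P(Z_n\le K)\ge1/2$ for large $n$. Chebyshev's inequality gives
$$z_n\le K+c\,z_{\lceil n/2\rceil}^{1/2}.$$
Each $z_n$ is finite, so by induction $(z_n)$ is bounded. Thus $\sup_nEZ_n^2<\infty$.

(ii) *The variables $\min(W_n,n)$ are uniformly integrable.* By symmetry,
$$E\big(\min(W_n,n)-s^\alpha\big)_+\le E\min(Z_n,V_n(s))\le\eta+\|Z_n\|_2\,P(V_n(s)>\eta)^{1/2}.$$
Now use (4.2.1). In particular $nP(W_n>\eta n)\to0$ for each $\eta>0$, which is equivalent to
$$mP(d_m>\eta m^{1/q})\to0\quad\text{for each }\eta>0. \tag{4.2.2}$$

(iii) *The tail condition (3.2.1) holds.* For $j\ge1$ let $t_j=\inf\{t:P(|X|>t)\le2^{-j}\}$, and take $m=2^j$. The event
$$\{|X|\ge t_{j+1},\ \max_{i\le m}|X_i|\le t_j\}$$
has probability at least $(2m)^{-1}(1-1/m)^m\ge1/(8m)$. On it $d_m\ge t_{j+1}-t_j$. By (4.2.2), $t_{j+1}-t_j=o(2^{j/q})$. Summing gives $t_j=o(2^{j/q})$, which implies (3.2.1).

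(iv) *The truncation can be removed.* We have $P(d_{n-1}>t)\le2P(|X|>t/2)=o(t^{-q})$ uniformly in $n$. Since $q>\alpha$,
$$E(W_n-n)_+=n^{\alpha/d}\int_{n^{1/q}}^\infty P(d_{n-1}>t)\,d(t^\alpha)=o(n^{\alpha/d+p-1})=o(1).$$
Together with (ii), this proves the lemma. ∎

#### 4.2.2 Lemma

If $\lim_{s\to\infty}\limsup_{n\to\infty}V_n(s)=0$ almost surely, then (C) holds and $E|X|^q<\infty$.

**Proof:**
The hypothesis implies (4.2.1), hence (C) and (3.2.1). Suppose that $E|X|^q=\infty$, and put $a_j=2^{j/q}$.

Let $B_j=\{\max_{i\le2^j}|X_i|\le a_j\}$. Let $E_j$ be the event that one point of the block $2^j<i\le2^{j+1}$ has norm above $2a_j$, while all the others in the block have norm at most $a_j$. By (3.2.1),
$$P(B_j)\to1,\qquad P(E_j)=(1+o(1))\,2^jP(|X|>2a_j).$$
The $E_j$ are independent and $\sum P(E_j)=\infty$.

Decompose according to the last $j\in[h,h']$ for which $E_j$ occurs. The event that this index equals $j$ is independent of $B_j$. Hence
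$$P\Big(\bigcup_{h\le j\le h'}B_j\cap E_j\Big)\ge\inf_{j\ge h}P(B_j)\cdot P\Big(\bigcup_{h\le j\le h'}E_j\Big).$$
Letting $h'\to\infty$ and then $h\to\infty$ shows that $B_j\cap E_j$ occurs infinitely often, almost surely.

On $B_j\cap E_j$, the sample of size $n=2^{j+1}$ has a nearest neighbor distance above $a_j$. So $V_n(s)\ge2^{-p}-s^\alpha/n$ for every $s$. This contradicts the hypothesis. ∎

### 4.3 The Main Result

#### 4.3.1 Theorem

Let $\mu$ be any probability measure on $\mathbb R^d$, let $0<\alpha<d$, and let $F_n$ be as in Definition 1.1.1. Then
$$\liminf n^{-p}F_n\ge bI\quad\text{almost surely}, \tag{4.3.1}$$
and the following are equivalent.

(i) Condition (C) holds.

(ii) $I<\infty$ and $n^{-p}EF_n\to bI$.

(iii) $I<\infty$ and $n^{-p}F_n\to bI$ in $L^1$.

(iv) $I<\infty$ and $n^{-p}F_n\to bI$ in probability.

Moreover, $n^{-p}F_n\to bI<\infty$ almost surely if and only if (C) holds and $E|X|^q<\infty$. For $1<r<\infty$, this convergence holds in $L^r$ if and only if (C) holds and $E|X|^{\alpha r}<\infty$.

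**Proof:**
We let $R\to\infty$ along a sequence with $\mu\{|x|=R\}=0$.

*The lower bound.* For $S_n$, let $s\to\infty$ in Lemma 4.1.1(b). For trees and tours, consider any subsequence along which $n^{-p}F_n$ has a finite limit. By (4.1.1), (4.1.3) and $p<1$, that limit is at least
$$bI_R-cR^\alpha\mu\{R-\delta<|x|\le R\}^p .$$
Let $\delta\to0$ and then $R\to\infty$. This proves (4.3.1).

If $I<\infty$, bounded convergence now shows that the negative part of $n^{-p}F_n-bI$ tends to zero in every $L^r$. In particular (ii) and (iii) are equivalent, and they imply (iv).

*Sufficiency.* For every $R$ and $\eta>0$ there are uniformly bounded variables $Y_n$ such that
$$n^{-p}F_n\le Y_n+cn^{-p}H_n(R),\qquad\limsup Y_n\le bI+\eta\ \text{ almost surely}. \tag{4.3.2}$$
For $S_n$ this follows from Lemma 4.1.1(b) and (c) with $s$ large. For trees and tours it follows from (4.1.1) and Lemma 4.1.2.

Assume (C). By (4.3.2) and Lemma 3.3.1(a), $n^{-p}EF_n$ is bounded. So $I<\infty$ by (4.3.1) and Fatou's lemma. Furthermore
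$$\limsup E(n^{-p}F_n-bI)_+\le\eta+c[\mu_R].$$
Letting $\eta\to0$ and $R\to\infty$ gives (iii). Under the respective moment assumptions, parts (b) and (c) of Lemma 3.3.1 give almost sure and $L^r$ convergence in the same way.

*Necessity.* Assume (iv). For $S_n$, Lemma 4.1.1(b) gives
$$V_n(s)\le V_{n,k}(s)\to E(W-s^\alpha)_+\quad\text{in probability}.$$
The limit tends to zero as $s\to\infty$.

For trees and tours, combine Lemma 4.1.1(d) with (4.1.1) and (4.1.3). For large $R$, they bound $V_n(s)$ eventually by variables that converge in probability to
$$2b(I-I_R)+cR^\alpha\mu\{R-\delta<|x|\le R\}^p+cR^ds^{\alpha-d}.$$
This is made arbitrarily small by choosing first $R$, then $\delta$ and $s$.

In both cases (4.2.1) holds, and Lemma 4.2.1 gives (C). If the convergence in (iv) is almost sure, then so are the convergences just used. Lemma 4.2.2 then gives $E|X|^q<\infty$.

Finally, $F_n\ge(|X_1|-\max_{2\le i\le n}|X_i|)_+^\alpha$. By independence, $F_n\in L^r$ forces $E|X|^{\alpha r}<\infty$. ∎

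The relation between the weak and the strong law here parallels de Acosta's theorem [1] for sums in Banach spaces.

## 5 Special Distributions and the Risk

In this chapter we evaluate (C) in several cases. At the critical moment the answer depends on the shape of the distribution as well as on its tail. "Weak law" and "strong law" refer to (1.1.1) with a finite limit.

### 5.1 Radially Decreasing Densities

#### 5.1.1 Corollary

Put $w_j=P(2^j<|X|\le2^{j+1})$. The strong law holds under Rhee's condition
$$\sum_{j\ge0}2^{j\alpha}w_j^p<\infty. \tag{5.1.1}$$
If $\mu$ has density $h(|x|)$ with $h$ nonincreasing, then the weak law, the strong law, (5.1.1) and $I<\infty$ are all equivalent.

**Proof:**
Lemma 3.1.1 and subadditivity give $[\mu_{2^l}]\le c\sum_{j\ge l}2^{j\alpha}w_j^p$. Also $\sum2^{jq}w_j=\sum(2^{j\alpha}w_j^p)^{1/p}$. So (5.1.1) implies (C) and $E|X|^q<\infty$.

In the radial case, $2^{j\alpha}w_j^p\le c2^{jd}h(2^j)^p$, and the sum of these terms is at most $cI$. ∎

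### 5.2 Independent Coordinates

#### 5.2.1 Theorem

Let $d\ge2$, and let $X$ have independent coordinates with arbitrary distributions. The weak law holds if and only if $t^qP(|X|>t)\to0$. The strong law holds if and only if $E|X|^q<\infty$.

**Proof:**
It suffices to derive (C) from (3.2.1). Given $\eta>0$, choose an integer $h\ge0$ with $P(|X|>t)\le\eta t^{-q}$ for $t\ge2^h$. Put $R=\sqrt d\,2^h$. By subadditivity it is enough to treat the part of $\{|x|>R\}$ where the first coordinate has the largest modulus.

With $y=\max(1,|x_2|,\dots,|x_d|)$, this part is covered by the sets
$$E_{j,l}=\{2^j<|x_1|\le2^{j+1},\ 2^{l-1}<y\le2^l\},\qquad j\ge h,\quad0\le l\le j+1 .$$
By independence and (3.2.1), there is $K$ depending only on $\mu$, $\alpha$ and $d$ such that
$$t\mu(E_{j,l})\le w:=Kt\eta\,2^{-(j+l)q}.$$

Fix $\sigma$ with $\max(1,\alpha)<\sigma<d$. For $\varepsilon>\sqrt d\,2^{j+1}$, the ball about $0$ covers $E_{j,l}$. For smaller $\varepsilon$ the number of balls needed is at most
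$$c\,\frac{2^j}\varepsilon\Big(1+\frac{2^l}\varepsilon\Big)^{d-1}\le c\Big(\frac{2^j}\varepsilon\Big)^\sigma+c\,\frac{2^{j+l(d-1)}}{\varepsilon^d}.$$
Take the minimum with $w$ and integrate:
$$J(t\mu|_{E_{j,l}})\le c\,2^{j\alpha}\min(w,w^{1-\alpha/\sigma})+c\,2^{(j+l(d-1))\alpha/d}w^p$$
$$=c(Kt\eta)^p\Big\{2^{-l\alpha}\min\big(w^{\alpha/d},w^{\alpha/d-\alpha/\sigma}\big)+2^{-j\alpha(1-1/d)-l\alpha/d}\Big\}.$$
For fixed $l$, $w$ runs through a geometric progression as $j$ varies, and the two exponents in the minimum have opposite signs. So the sum of the braces over $j$ and $l$ is at most $c$. Hence $[\mu_R]\le c(K\eta)^p$, and (C) follows. ∎

#### 5.2.2 Example

Let $d\ge2$ and $P(|X|>t)\asymp t^{-q}(\log t)^{-a}$. With independent coordinates, the weak law holds exactly for $a>0$ and the strong law exactly for $a>1$. For a radially decreasing density of order $|x|^{-d-q}(\log|x|)^{-a}$, both hold exactly for $a>1/p$. Thus the weak and the strong law differ, and (5.1.1) is necessary for neither.

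#### 5.2.3 Example

The following construction, in the spirit of [12], has $I<\infty$ and $E|X|^q<\infty$ but violates (C).

Give the cube $[2^j,2^{j+1})^d$, $j\ge1$, a mass $m_j$ proportional to $2^{-jq}j^{-1/p}$. Then $E|X|^q<\infty$. Put $u_l=m_{2^{l+1}}$. For $2^l\le j<2^{l+1}$, let $M_j$ be the largest power of $2^d$ with $m_j/M_j>u_l$. Divide the cube into $M_j$ equal dyadic cubes. Spread mass $m_j/M_j$ uniformly over a ball in each, with the balls so small that $I<\infty$.

For every $R$ and all large $l$,
$$u_l^p\sum_{Q\in\mathcal D:\ \mu_R(Q)>u_l}\ell(Q)^\alpha\ \ge\ u_l^p\sum_{2^l\le j<2^{l+1}}2^{j\alpha}M_j^p\ \ge\ c\sum_{2^l\le j<2^{l+1}}\frac1j\ \ge\ \frac c2 .$$
So even the weak law fails. The tail has the order of Example 5.2.2 with $a=1/p$, where independent coordinates give the strong law.

### 5.3 The Risk of Nearest Neighbor Estimation

Consider the estimation problem of [5] and [10] with additive noise. The response is $g(X)$ plus an independent centered error of variance $\sigma^2<\infty$. It is estimated by the response of $X'$, and $\mathcal R_m$ now denotes the mean squared error.

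#### 5.3.1 Theorem

Let $d\ge3$. Condition (C) with $\alpha=2$ holds if and only if, for every Lipschitz function $g$,
$$m^{2/d}(\mathcal R_m-2\sigma^2)\longrightarrow\frac{\Gamma(1+2/d)}{d\,v_d^{2/d}}\int|\nabla g|^2f^{1-2/d}\,dx<\infty. \tag{5.3.1}$$

**Proof:**
We have $\mathcal R_m-2\sigma^2=E(g(X')-g(X))^2$. Summing (5.3.1) over the coordinate functions gives statement (ii) of Theorem 4.3.1 for $S_n$ with $k=1$. Hence (C) holds.

Conversely, assume (C). Then $m^{2/d}d_m^2$ converges in law to $W$, and its mean converges to $EW<\infty$. So it is uniformly integrable, and so is $m^{2/d}(g(X')-g(X))^2$.

For the absolutely continuous part of $\mu$, almost every $x$ is a Lebesgue point of $f$ at which $f(x)>0$, the singular part has density zero, and $g$ is differentiable. Given $X=x$, the vector $m^{1/d}(X'-x)$ then converges in law to the point nearest to $0$ of a Poisson process with intensity $f(x)$. This point is isotropic, with second moment $\Gamma(1+2/d)(v_df(x))^{-2/d}$.

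For the singular part, $m^{1/d}d_m\to0$ in probability at almost every $x$. Thus $m^{2/d}(g(X')-g(X))^2$ converges in law to a variable whose mean is the right side of (5.3.1). Uniform integrability completes the proof. ∎

## References

[1] A. de Acosta, Inequalities for B-valued random vectors with applications to the strong law of large numbers. *Ann. Probab.* 9 (1981).

[2] J. Beardwood, J. H. Halton and J. M. Hammersley, The shortest path through many points. *Proc. Cambridge Philos. Soc.* 55 (1959).

[3] M. T. Boedihardjo, Optimality of empirical measures as quantizers. Preprint (2025).

[4] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press (2013).

[5] T. M. Cover, Estimation by the nearest neighbor rule. *IEEE Trans. Inform. Theory* 14 (1968).

[6] T. M. Cover and P. E. Hart, Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* 13 (1967).

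[7] S. Dereich, M. Scheutzow and R. Schottstedt, Constructive quantization: approximation by empirical measures. *Ann. Inst. H. Poincaré Probab. Statist.* 49 (2013).

[8] R. M. Dudley, The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40 (1969).

[9] D. Evans, A. J. Jones and W. M. Schmidt, Asymptotic moments of near-neighbour distance distributions. *Proc. R. Soc. Lond. A* 458 (2002).

[10] S. R. Kulkarni and S. E. Posner, Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Trans. Inform. Theory* 41 (1995).

[11] M. D. Penrose and J. E. Yukich, Laws of large numbers and nearest neighbor distances. In *Advances in Directional and Linear Statistics* (2011); arXiv:0911.0331.

[12] W. T. Rhee, On the stochastic Euclidean travelling salesperson problem for distributions with unbounded support. *Math. Oper. Res.* 18 (1993).

[13] H. P. Rosenthal, On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. *Israel J. Math.* 8 (1970).

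[14] J. M. Steele, Growth rates of Euclidean minimal spanning trees with power weighted edges. *Ann. Probab.* 16 (1988).

[15] C. J. Stone, Consistent nonparametric regression. *Ann. Statist.* 5 (1977).

[16] S. Viel, Nearest-neighbour matching on unbounded supports and covariate shift transfer. arXiv:2605.16027 (2026).

[17] J. Weed and F. Bach, Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli* 25 (2019).

[18] J. E. Yukich, *Probability Theory of Classical Euclidean Optimization Problems*. Lecture Notes in Mathematics 1675, Springer (1998).

[19] The thesis on the finite sample risk of the nearest neighbor rule that is the starting point of this work; see its Chapter 3 and its Chapter 5, "Risk and Nearest Neighbor Distances".
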